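# Minimax Rates for Distal Causal Excursion Effects: How Much a Markov Model Can Gain in Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The distal causal excursion effect (DCEE) measures how one treatment decision in a micro-randomized trial (MRT) changes an end-of-study outcome. With $n$ participants, $T$ decision points and a bounded outcome, existing estimators of the time-averaged marginal DCEE have worst-case error of order $(nT)^{-1/2}$. We determine how far this can be improved when trajectories and outcomes follow an unknown, time-varying Markov model with $K$ observed states. For a constant randomization probability, no ineligibility and $K\ge C\log^6(2T)$, we find the minimax absolute error for every $n\ge2$, up to logarithmic factors. When $K$ is polylogarithmic, the error passes through four phases: $T^{-2/3}$, $T^{-5/8}n^{-1/2}$, $T^{-1/2}n^{-1}$ and $T^{-2/3}n^{-1/2}$. The transitions occur at $n=T^{1/12}$, $T^{1/4}$ and $T^{1/3}$. When $K\ge\sqrt T$ or $T/K^2\le n\le K$, the existing rate is already optimal up to logarithmic factors. The upper bound uses an estimator that compares participants whenever they share a state. The lower bound hides the effect in states that participants visit alone.

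## 1 Introduction

An MRT randomizes each participant at a long sequence of decision points (Klasnja et al., 2015). Its standard analysis concerns short-term responses (Boruvka et al., 2018). Qian (2025) defined the DCEE for an outcome measured once, at the end of the trial, and gave estimators that need no correct model for the participant's trajectory. That paper omits the cross-time terms of its efficiency projection because they would require such a model. It also mentions Markov structure as a possible way to handle long horizons in policy learning. We ask how much precision a Markov model can buy for the DCEE itself.

Existing theory does not answer this question when $n$ is small relative to $T$, as it often is in MRTs. Cheng, Bell and Qian (2026) study efficiency for proximal outcomes. The sum of the marginal DCEEs is a policy gradient, for which Kallus and Uehara (2020) derive Markov and non-Markov efficiency bounds, attained as $n\to\infty$ at a fixed horizon. Lai and Wager (2026) estimate related derivatives under sequential unconfoundedness, and Wolf, Mitra and Ertefaie (2026) learn policies for distal outcomes. To our knowledge, the joint dependence of the minimax error on $n$, $K$ and $T$ has not been determined.

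We determine it up to logarithmic factors, for bounded outcomes, constant randomization without ineligibility, and $K\ge C\log^6(2T)$. The answer cannot be read off from the large-sample rate. With polylogarithmically many states, that rate is $T^{-2/3}n^{-1/2}$, but it applies only once $n$ reaches about $T^{1/3}$. Below $n=T^{1/12}$, no estimator improves on reporting zero by more than logarithmic factors in the worst case.

Several ingredients have precedents. The largest possible total effect grows like a cube root. This is the phenomenon behind the coin-problem threshold of Braverman, Garg and Zamir (2021) and the overhang bound of Paterson et al. (2009). Lemmas A.1 and C.1 prove the versions we need, and we claim no novelty for that exponent. Our estimator builds on batch temporal-difference learning (Sutton, 1988), whose gains Cheikhi and Russo (2023) relate to crossings of trajectories, and on leave-one-out baselines (Kool et al., 2019). Our lower bound uses moment matching as in Wu and Yang (2019). The new work is the analysis of the periods a participant spends alone, which produces the first three phases.

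Section 2 defines the problem. Section 3 gives the minimax rate. Section 4 presents the estimator, and Section 5 the lower bounds. Section 6 discusses limitations.

## 2 Problem Definition

### 2.1 Notation: MRT with Finitely Many States

We observe $n\ge2$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)$, where $T\ge2$. Here $X_t\in[K]=\{1,\dots,K\}$ is the state, $A_t$ is a binary treatment, and $Y$ is the distal outcome. Let $H_t=(X_1,A_1,\dots,X_t)$ and $X_{T+1}=Y$. A pair $(t,x)$ is called a *node*. The eligibility indicator $I_t$ is a known function of the node, and $A_t=0$ when $I_t=0$.

Throughout,
$$N=KT,\qquad L=T\min(K,n),\qquad \lambda=\log(2nKT).$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the number $\eta$ below.

### 2.2 Assumptions and Estimand

**Assumption 1.**

(a) (Design.) Consistency, no interference and sequential ignorability hold as in Qian (2025). At eligible nodes, $P(A_t=1\mid H_t)=p_t(X_t)\in[\eta,1-\eta]$ is known.

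(b) (Markov model.) $Y\in[0,1]$. For each $t\in[T]$, the law of $X_{t+1}$ given $(H_t,A_t)$ depends only on $(t,X_t,A_t)$.

We assume neither stationarity nor mixing. Let $W_t=(A_t-p_t)/\{p_t(1-p_t)\}$ at eligible nodes and $W_t=0$ elsewhere. Then $E(W_t\mid H_t)=0$ and $|W_t|\le1/\eta$. The weighting identity of Qian (2025) gives the marginal DCEE as $\tau(t)=E(W_tY)$. Our target is
$$\beta^\star=\frac1T\sum_{t=1}^T\tau(t).$$

Fix $p\in[\eta,1-\eta]$. For the design with $I_t\equiv1$ and $p_t\equiv p$, define
$$R(n,K,T)=\inf_{\widehat\beta}\ \sup_P\ E_P|\widehat\beta-\beta^\star|,$$
where the supremum is over all laws satisfying Assumption 1.

**Remark 1** (The existing rate). With a zero outcome model, Qian's estimator is the sample mean of $T^{-1}Y\sum_tW_t$. Its root mean squared error is at most $\eta^{-1}(nT)^{-1/2}$. No outcome model improves this order in the worst case. Indeed, in the constant design, let $Y$ be a fair coin independent of the trajectory. Given the trajectory, the estimating function has variance $(\sum_tW_t)^2/(4T^2)$. Its variance is therefore at least $1/T$, whatever outcome model it uses.

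## 3 The Minimax Rate

Define
$$\rho=\min\left\{N^{1/3},\quad \frac{N^{1/4}L^{1/8}}{\sqrt n},\quad \frac{\sqrt L}{n}+\frac{N^{1/3}}{\sqrt n}\right\}.\tag{1}$$

**Theorem 3.1** (Minimax rate). *Suppose $K\ge C\log^6(2T)$. If $K\le\sqrt T$, then*
$$\frac{c}{\log^C(2T)}\,\frac{\rho}{T}\ \le\ R(n,K,T)\ \le\ C\lambda^2\,\frac{\rho}{T}.$$
*If $K\ge\sqrt T$, then $R(n,K,T)\asymp(nT)^{-1/2}$.*

**Example 1** (Few states). Let $K$ be polylogarithmic in $T$ and satisfy the condition of the theorem. Up to logarithmic factors, the rates are as follows.

| Participants | Minimax error | Improvement over $(nT)^{-1/2}$ |
|---|---|---|
| $n\le T^{1/12}$ | $T^{-2/3}$ | $T^{1/6}n^{-1/2}$ |
| $T^{1/12}\le n\le T^{1/4}$ | $T^{-5/8}n^{-1/2}$ | $T^{1/8}$ |
| $T^{1/4}\le n\le T^{1/3}$ | $T^{-1/2}n^{-1}$ | $n^{1/2}$ |
| $n\ge T^{1/3}$ | $T^{-2/3}n^{-1/2}$ | $T^{1/6}$ |

**Example 2** (No improvement). Under the same condition, let $K\le\sqrt T$ and $T/K^2\le n\le K$. Then $L=nT$ and $\rho\asymp\sqrt{T/n}$, so the existing rate is optimal up to logarithmic factors. For $K=T^{1/3}$, the Markov model thus gives no polynomial gain at $n=T^{1/3}$. It gives a gain of about $T^{1/18}$ once $n\ge T^{4/9}$.

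## 4 An Estimator That Pools Trajectories

At time $t$, participants in the same state form a *cell*. A participant is *alone* if their cell has no other member. We add a time $0$ at which everyone is in one cell and $W_{i0}=0$. Let $P_t$ be the $n\times n$ orthogonal projection that averages a vector within the cells at time $t$.

A *spell* $e=(i,u)$ begins at every time $u\in\{0,\dots,T\}$ at which participant $i$ is not alone. It ends at the next such time $u'$, or at $u'=T+1$ if there is none. Its length is $|e|=u'-u$.

> **Algorithm 1.** A pooled estimator $\widehat\beta_\ell$, for an integer $\ell\ge1$.
>
> **Stage 1:** Set $\widehat V_{T+1}=(Y_1,\dots,Y_n)$ and $\widehat V_t=P_t\widehat V_{t+1}$ for $t=T,\dots,0$.
>
> **Stage 2:** For each spell $e=(i,u)$, let $D_e$ be $\widehat V_{u+1}(i)$ minus the average of $\widehat V_{u+1}$ over the other members of $i$'s cell at time $u$. Let
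> $$S_e=\sum_{u\le t<\min(u',\,u+\ell)}W_{it}.$$
> Return $\widehat\beta_\ell=(nT)^{-1}\sum_eS_eD_e$.

The algorithm stops counting a participant's treatments $\ell$ steps after they last shared a state. Taking $\ell=T+1$ discards nothing.

**Theorem 4.1** (Finite-sample error). *Under Assumption 1, for every design, all $n,T\ge2$ and all $K,\ell\ge1$,*
$$E|\widehat\beta_\ell-\beta^\star|\lesssim\frac{\lambda^2}{T\sqrt n}\left[N^{1/3}+\sqrt{\min(\ell,L/n)}+\mathbf 1(\ell\le T)\,N^{1/3}(L/\ell)^{1/6}\right].$$
*The estimator $\widehat\beta_{T+1}$ is unbiased.*

**Remark 2** (Rare states). No lower bound on state probabilities is needed, and $n$ may be smaller than $K$. The second term in brackets is the noise accumulated while alone. The third is the cost of discarding treatments. Balancing them gives the middle term of (1).

## 5 Lower Bounds

**Theorem 5.1** (Lower bounds). *Suppose $K\ge C\log^6(2T)$.*

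*(a) $T\,R(n,K,T)\gtrsim\min(\sqrt T,N^{1/3})/\sqrt n$.*

*(b) If $K\le\sqrt T$ and $n\le T$, then for every real $k_0\in[1,n]$,*
$$T\,R(n,K,T)\ge\frac{c}{\log^C(2T)}\min\left\{\left(\frac{k_0N}{n}\right)^{1/3},\ \frac{\sqrt L}{nk_0}\right\}.$$

**Remark 3** (The construction). In part (b), a participant's prognosis makes about $k_0^2$ moves of size about $1/k_0$. A move may be decided inside a rarely entered block of states, where treatment is either helpful or harmful. The sign of the effect is correlated with the unknown entry probability. The correlation is chosen so that, with high probability, blocks entered by several participants reveal nothing about the average sign. In a block entered by one participant, the recorded state labels are pure noise.

## 6 Discussion

The value of a Markov model for the time-averaged DCEE is governed by two quantities. One is the number $N$ of nodes. The other is $L$, which bounds the expected total time that participants spend alone.

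The results have limitations. The upper bound holds for all $K$, but the lower bounds require $K\ge C\log^6(2T)$. Constants and logarithmic factors are not optimized, and the range $C\log^6(2T)\le K\le\sqrt T$ is nonempty only for very long trials. The phases therefore describe growth rates and are not sample size formulas. We have not run simulations or constructed confidence intervals. Unlike Qian's estimators, Algorithm 1 can be biased if the Markov assumption fails. Fixed $K$, moderated effects and stationary transitions remain to be studied.

## Supplementary Materials

Appendix A proves three lemmas for the upper bound. Appendix B proves Theorem 4.1. Appendix C constructs a martingale with few states. Appendix D proves Theorem 5.1. Appendix E deduces Theorem 3.1.

## A Lemmas for the Upper Bound

At nodes of positive probability, let $m_t(x)=P(X_t=x)$ and $V_t(x)=E(Y\mid X_t=x)$. Then $V_t=V_t(X_t)$ is a martingale with $V_{T+1}=Y$. Put
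$$\delta_t(x)=E\{W_t(V_{t+1}-V_t)\mid X_t=x\},\qquad a_t(x)=\operatorname{Var}(V_{t+1}\mid X_t=x).$$
The total effect is $\theta:=T\beta^\star=E\sum_t\delta_t(X_t)$.

Let $\widehat L=\sum_e(|e|-1)$ count the pairs $(i,t)$ at which $i$ is alone. Since $nm(1-m)^{n-1}\le\min(1,nm)$, we have $E\widehat L\le L$.

We also use the standard moment bound for adapted $\alpha_t\ge0$:
$$E\Big(\sum_{s\ge t}\alpha_s\,\Big|\,\mathcal F_t\Big)\le b\ \text{ for all }t\quad\Longrightarrow\quad E\Big(\sum_t\alpha_t\Big)^r\le r!\,b^r.\tag{2}$$
It follows by expanding over $t_1\le\dots\le t_r$ and conditioning successively.

### A.1 The size of the total effect

**Lemma A.1.** *$|\theta|\le N^{1/3}/\eta$ and $E(\sum_t|\delta_t|)^2\le2N^{2/3}/\eta^2$.*

*Proof.* Let $v_t(x)=E(|V_{t+1}-V_t|\mid X_t=x)$, so that $|\delta_t|\le v_t/\eta$. For two independent trajectories, $|V_t-V_t'|$ is a submartingale. When both are at $(t,x)$, its expected increment is at least $v_t(x)$ by Jensen's inequality. Summing over nodes gives $\sum m^2v\le1$. Orthogonality of martingale increments gives $\sum mv^2\le1$. By Hölder's inequality,
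$$\sum mv=\sum(m^2v)^{1/3}(mv^2)^{1/3}\le N^{1/3}.$$
The same argument applies from any starting node, so (2) gives the second claim. ∎

### A.2 Contrasts under repeated averaging

Let $\mathbf 1_i$ be the $i$th unit vector. For $e=(i,u)$, let $z_{e,u}$ be $\mathbf 1_i$ minus the uniform distribution on the other members of $i$'s cell. For $t>u$, put $z_{e,t}=P_tz_{e,t-1}$. A spell with $u<t$ is *closed* at $t$ if $u'\le t$, and *open* otherwise.

**Lemma A.2.** *Fix $t\in[T]$ and $j\in[n]$, and write $z_e=z_{e,t}(j)$ for spells with $u<t$. For every data set,*
$$\sum_ez_e^2\le4,\qquad \sum_e|z_e|^{3/2}\lesssim\lambda,\qquad \sum_e|z_e|\lesssim\lambda^{2/3}N^{1/3},\qquad\sum_{e\text{ open}}|z_e|\lesssim\lambda.$$

*Proof.* Define probability vectors by $h_{t+1}=\mathbf 1_j$ and $h_u=P_uh_{u+1}$. If $e=(i,u)$ starts in a cell of size $g$, then
$$z_e=\frac{g}{g-1}\{h_{u+1}(i)-h_u(i)\}.\tag{3}$$
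The first bound follows from $\|h_{u+1}-h_u\|^2=\|h_{u+1}\|^2-\|h_u\|^2$.

Now perform the averaging one cell at a time. For a cell of size $g$ with mean entry $\bar h>0$, let $b=\sum_i|h(i)-\bar h|$, summed over the cell. Averaging raises the entropy by $g\bar h$ times the Kullback–Leibler divergence of the normalized entries from uniform. The total rise is at most $\log n$. Pinsker's inequality therefore gives
$$\sum_{\text{cells}}\frac{b^2}{g\bar h}\le2\log n.\tag{4}$$

Let $\operatorname{top}_k(h)$ be the sum of the $k$ largest entries, and set
$$\Psi(h)=\sum_{k=1}^nk^{-1}\operatorname{top}_k(h)\le1+\log n.$$
Averaging a cell increases no term of $\Psi$. Suppose $k'$ entries outside the cell exceed $\bar h$. For $k=k'+r$ with $1\le r\le g$, we have $1/k\ge\bar h$, and $\operatorname{top}_k$ falls by at least $\operatorname{top}_r(\text{cell})-r\bar h$. Moreover,
$$\sum_{r=1}^g\{\operatorname{top}_r(\text{cell})-r\bar h\}=\frac12\sum_{i<i'}|h(i)-h(i')|\ge\frac{gb}4.$$
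Hence $\sum_{\text{cells}}g\bar hb\le4(1+\log n)$. With (4), Cauchy–Schwarz gives $\sum_{\text{cells}}b^{3/2}\lesssim\lambda$. This proves the second bound. The third follows by Hölder's inequality, since there are at most $N+1$ cells.

If $e=(i,u)$ is open and $i\ne j$, then $h_{u+1}(i)=0$, so $|z_e|\le2\bar h$. Averaging a cell with $r$ zero entries raises the entropy by at least $g\bar h\log\{g/(g-r)\}\ge r\bar h$. These spells thus contribute at most $2\log n$. Participant $j$ has at most one open spell, which contributes at most $1$. ∎

### A.3 Effects accumulated while alone

Fix one participant. Let $\mathcal A$ consist of the nodes visited by the other $n-1$ participants, together with all terminal nodes $(T+1,y)$. Let $\mathcal H_t$ be generated by the participant's $H_t$ and the others' complete data. Call $f$ *harmonic off $\mathcal A$* if
$$f(t,x)=E\{f(t+1,X_{t+1})\mid X_t=x\}\quad\text{for }(t,x)\notin\mathcal A,$$
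where the expectation uses the true transition law with $f$ held fixed.

**Lemma A.3.** *In each of the participant's spells, select at most one $(\mathcal H_t)$-stopping time $\sigma$ at which the participant is alone. At that time choose an $\mathcal H_\sigma$-measurable function $f$, harmonic off $\mathcal A$, with $|f|\le(T/\eta)^2$. Put $M_t=f(t,X_t)$ for $\sigma\le t\le u'$ and $v_t=E(|M_{t+1}-M_t|\mid\mathcal H_t)$. With sums over the selected spells, let $J=E\sum|M_{u'}|^{3/2}$. Then*
$$E\sum\ \sum_{\sigma\le t<u'}v_t\lesssim(\lambda^2N/n)^{1/3}(J+1/n)^{2/3}.$$

*Proof.* Let $w_t=(2|M_t|+v_t)^{1/2}$. We sum over the selected times with $v_t>0$. Since $E\sum_{t\in[T]}1/m_t(X_t)\le N$, Hölder's inequality gives
$$E\sum v_t\le N^{1/3}\Big(E\sum v_t^2/w_t\Big)^{1/3}\Big(E\sum m_t(X_t)v_tw_t\Big)^{1/3}.\tag{5}$$

*The first expectation.* The first-order Taylor remainder of $|x+\Delta|^{3/2}$ is at least $\frac38\Delta^2(|x|+|\Delta|)^{-1/2}$. This expression is convex in $|\Delta|$. Jensen's inequality and telescoping give $E\sum v_t^2/w_t\le\frac83J$.

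*The second expectation.* Introduce an extra independent trajectory $X'$. The expectation equals $E\sum\mathbf 1(X_t'=X_t)v_tw_t$.

Group the meetings of $X$ and $X'$ in $[\sigma,u')$ into episodes. An episode starts at a meeting and ends when $X'$ next hits $\mathcal A$. The next meeting starts a new episode. From the start of an episode, let $M'_t=f(t,X'_t)$, and stop each of $M,M'$ when its own trajectory hits $\mathcal A$. These are conditionally independent martingales with the same law.

The function $\Phi(x,y)=(|x|+|y|+|x-y|)^{3/2}$ is convex, so $\Phi(M,M')$ is a submartingale. At a meeting in the episode, Jensen's inequality shows that its expected increment is at least
$$(2|M_t|+v_t)^{3/2}-(2|M_t|)^{3/2}\ge v_tw_t.$$
Also $\Phi(x,y)\le4(|x|^{3/2}+|y|^{3/2})$. Given its start, an episode therefore contributes at most $8$ times the conditional mean of $|M_{u'}|^{3/2}$. If $\kappa$ is the number of episodes in a spell, it follows that
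$$E\sum m_t(X_t)v_tw_t\le8\,E\sum\kappa|M_{u'}|^{3/2}.\tag{6}$$

A further episode requires $X'$ to hit $\mathcal A$ strictly before $X$. By symmetry this has conditional probability at most $1/2$. So all the counts $\kappa$ are at most $C\lambda$, except with probability $(2nKT)^{-20}$.

Next condition on the path $X$. For a time interval, let $q$ be the probability that an independent trajectory meets $X$ in that interval. The participant is alone throughout it with probability $(1-q)^{n-1}$. There are at most $T^2$ intervals. Hence, except with probability $(2nKT)^{-20}$, every interval spent alone has $q\le C\lambda/n$. On this event, $P(\kappa\ge1\mid\text{data})\le C\lambda/n$ for every spell.

The sum on the right of (6) is always at most $T(T/\eta)^3$. Thus (6) is $\lesssim\lambda^2J/n+n^{-2}$. Substituting into (5) completes the proof. ∎

## B Proof of the Error Bound (Theorem 4.1)

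We first draw two consequences of Lemma A.3.

For a spell $e=(i,u)$, let $\mathcal G_e$ contain $u'$ and all the data except the interior $(A_{iu},X_{i,u+1},\dots,A_{i,u'-1})$. Put
$$s_e=E(S_e\mid\mathcal G_e),\qquad s_e^\circ=E(S_e-W_{iu}\mid\mathcal G_e),\qquad\Gamma^3=\sum_e|s_e^\circ|^3.$$
Call $e$ *active* at $t$ if $u\le t<\min(u',u+\ell)$. Call $(i,t)$ *discarded* if $i$ has no active spell at $t$. Write $\delta_{it}=\delta_t(X_{it})$ and $a_{it}=a_t(X_{it})$.

**Lemma B.1.** *(a) $E\Gamma^3\lesssim\lambda^2N$. (b) If $\ell\le T$, then*
$$E\sum_{(i,t)\text{ discarded}}|\delta_{it}|\lesssim\lambda^{2/3}\sqrt n\,N^{1/3}(L/\ell)^{1/6}.$$

*Proof.* Fix a participant.

(a) By the Markov property, $s_e^\circ$ depends only on $\mathcal A$ and the first and last nodes of the spell. It vanishes when $|e|=1$. In every longer spell take $\sigma=u+1$. Let $f$ equal $s_e^\circ|s_e^\circ|$ at each possible last node, and $0$ at the other nodes of $\mathcal A$. Extend it harmonically off $\mathcal A$.

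Then $J=E\sum|s_e^\circ|^3=E\sum(S_e-W_{iu})M_{u'}$. For $\sigma\le t<u'$,
$$E(W_{it}M_{u'}\mid\mathcal H_t)=E\{W_{it}(M_{t+1}-M_t)\mid\mathcal H_t\}\le v_t/\eta.$$
Lemma A.3 gives $J\lesssim(\lambda^2N/n)^{1/3}(J+1/n)^{2/3}$, so $J\lesssim\lambda^2N/n$. Sum over participants.

(b) In each spell with $|e|>\ell$, take $\sigma=u+\ell$ and $f(t,x)=V_t(x)-V_\sigma$. The participant has at most $L/(n\ell)$ such spells in expectation, and $E\sum M_{u'}^2\le1$. Hölder's inequality gives $J\le\{L/(n\ell)\}^{1/4}$. This upper bound is at least $1/n$, because $\ell\le L$. Apply Lemma A.3 with $|\delta_{it}|\le v_t/\eta$, and sum over participants. ∎

*Proof of Theorem 4.1.* Let $\mathcal F_t$ contain everyone's history $H_t$. Write $\mathbf V_t=(V_t(X_{it}))_i$ and $\varepsilon_t=\mathbf V_{t+1}-\mathbf V_t$.

**Step 1: decomposition.** We have $D_e=\langle z_{e,T},\mathbf V_{T+1}\rangle$ and $P_t\mathbf V_t=\mathbf V_t$. Hence, for $u\le s\le T$,
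$$D_e=\langle z_{e,s},\mathbf V_{s+1}\rangle+\sum_{t>s}\langle z_{e,t},\varepsilon_t\rangle.\tag{7}$$
In particular, the first term equals $E(D_e\mid\mathcal F_{s+1})$.

Let $S_e(t)$ be the part of $S_e$ accumulated before $t$, and put $Z_t=\sum_{e:u<t}S_e(t)z_{e,t}$. Multiply (7) by $W_{is}$ and sum over active times. This gives
$$nT(\widehat\beta_\ell-\beta^\star)=E_1+E_2+E_3-E_4,$$
where
$$E_1=\sum_t\langle Z_t,\varepsilon_t\rangle,\qquad E_2=\sum_t\sum_{e\text{ active}}\{W_{it}\langle z_{e,t},\mathbf V_{t+1}\rangle-\delta_{it}\},$$
$$E_3=\sum_i\Big(\sum_t\delta_{it}-\theta\Big),\qquad E_4=\sum_{(i,t)\text{ discarded}}\delta_{it}.$$
Lemma A.1 gives $E(E_3^2)\lesssim nN^{2/3}$. Lemma B.1(b) bounds $E|E_4|$, and $E_4=0$ if $\ell>T$.

**Step 2: the term $E_2$.** Each participant $i$ has at most one active spell at $t$. For it, $z_{e,t}(i)=1$. The corresponding summand is
$$W_{it}\langle z_{e,t},\mathbf V_t\rangle+\{W_{it}\varepsilon_t(i)-\delta_{it}\}+\sum_{j\ne i}z_{e,t}(j)W_{it}\varepsilon_t(j).$$
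Given $\mathcal F_t$, the pairs $(W_{it},\varepsilon_t(i))$ are independent and centered, so all three parts have mean zero. Among the last terms, the one indexed by $(i,j)$ can be correlated only with the one indexed by $(j,i)$. The conditional variance at time $t$ is therefore at most a constant times
$$\sum_{e\text{ active}}\Big\{\langle z_{e,t},\mathbf V_t\rangle^2+\sum_jz_{e,t}(j)^2a_{jt}\Big\}\le\sum_{e\text{ active}}E(D_e^2\mid\mathcal F_t).$$
We have $|D_e|\le1$. The projection argument following (3), applied to $\widehat V$, gives $\sum_eD_e^2\le4n$. Consequently,
$$E(E_2^2)\lesssim E\sum_e\min(|e|,\ell)D_e^2\lesssim\min(n\ell,\,n+L).$$

**Step 3: the weights $Z_t$.** Since $Z_t$ is $\mathcal F_t$-measurable, $E(E_1^2)=E\sum_{t,j}a_{jt}Z_t(j)^2$. Fix $(t,j)$, write $a=a_{jt}$, and use the notation $z_e$ of Lemma A.2. Split $Z_t(j)=Z^{\rm cl}+Z^{\rm op}$ into closed and open spells. By Cauchy–Schwarz and Lemma A.2,
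$$(Z^{\rm op})^2\lesssim\lambda\sum_{e\text{ open}}S_e(t)^2|z_e|.\tag{8}$$

The closed spells are dependent. We condition on all but one of them, as in Chatterjee (2007). The field $\mathcal G_e$ determines every partition into cells, because the participant is alone inside $e$. If $e$ is closed, it therefore determines $z_e$, $a$ and $Z^{\rm cl}-S_ez_e$. With sums over closed spells,
$$E\{a(Z^{\rm cl})^2\}=E\Big(aZ^{\rm cl}\sum s_ez_e\Big)+E\Big\{a\sum(S_e^2-s_e^2)z_e^2\Big\}.$$
Using $xy\le(x^2+y^2)/2$, we obtain
$$E\{a(Z^{\rm cl})^2\}\le E\Big\{a\Big(\sum s_ez_e\Big)^2\Big\}+2E\Big(a\sum S_e^2z_e^2\Big).\tag{9}$$
Since $|s_e|\le1/\eta+|s_e^\circ|$, Hölder's inequality and Lemma A.2 give
$$\Big|\sum s_ez_e\Big|\lesssim\lambda^{2/3}(N^{1/3}+\Gamma).\tag{10}$$

**Step 4: summing over $(t,j)$.** Fix $(i,u)$ and put $\pi_t=P_t\cdots P_{u+1}\mathbf 1_i$. The process $\sum_j\pi_t(j)\mathbf V_t(j)^2$ lies in $[0,1]$, and its expected increment is $\sum_j\pi_t(j)a_{jt}$. By (2), the sum of these expected increments has an exponential tail. Azuma's inequality controls the sum of $W_{it}$ over each fixed time interval.

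By a union bound, except with probability $(2nKT)^{-20}$, the following hold for all spells and times:
$$\sum_{t,j}a_{jt}\lesssim n\lambda,\qquad\sum_{t>u}\sum_ja_{jt}|z_{e,t}(j)|\lesssim\lambda,\qquad S_e(t)^2\lesssim\lambda\min(|e|,\ell).\tag{11}$$
The sums being estimated are always $O\{(nT)^5\}$, so the exceptional event contributes $O(1)$.

By (10), (11) and Lemma B.1(a), the first terms on the right of (9) sum to at most $C\lambda^4nN^{2/3}$.

We bound the remaining terms of (8) and (9) in two ways.

- Using $S_e(t)^2\lesssim\lambda\ell$ and Lemma A.2, they sum to at most $C\lambda^4n\ell$.
- Spells of length one are closed and have $|S_e|\le1/\eta$, so they contribute at most $Cn\lambda$. By (11) and $|z_e|\le1$, each longer spell contributes at most $C\lambda^3(|e|-1)$. The expected total is at most $C(n\lambda+\lambda^3L)$.

Hence $E(E_1^2)\lesssim\lambda^4\{nN^{2/3}+\min(n\ell,L)\}$. Adding the four bounds proves the inequality. The terms $E_1,E_2,E_3$ have mean zero, which proves unbiasedness when $\ell=T+1$. ∎

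## C A Martingale with Few States

**Lemma C.1.** *Let $H\ge1$ and $B\ge C\log^3(2H)$ be integers. There is a Markov chain with $H$ steps and at most $B$ states at each time, with the following properties.*

- *A function $M$ of its current node is a $[0,1]$-valued martingale starting at $1/2$.*
- *From certain marked nodes, $M$ moves by $\pm1/d$ with equal probabilities, where $d\asymp\min\{\sqrt H,(BH)^{1/3}\}$.*
- *The expected number of visits to marked nodes lies between $cd^2$ and $d^2/4$.*

*Proof.* The upper bound on visits follows from $\operatorname{Var}M\le1/4$. Let $b=B/102$. If $H<24b^2$, use a simple random walk stopped at $\pm\lceil\sqrt{2H}\rceil$ and rescale it. It has at most $6\sqrt H\le B$ states and makes at least $H/2$ moves in expectation.

Otherwise put $r=\lfloor\log_8\{H/(3b^2)\}\rfloor\ge1$ and $s=\lfloor b/r^2\rfloor$. The assumption on $B$ gives $s\ge r$, and $b/2\le r^2s\le b$.

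For $0\le j\le r$, let $s_j=2^js$. A *level-$j$ window* is an interval with endpoints in $s_j\mathbb Z$ and length $4r(2r-j)s_j$. Its *enlargement* adds $2rs_j$ on each side. For $j\ge1$, the enlargement consists of two adjacent level-$(j-1)$ windows.

Each window has a routine of fixed duration. It acts on a particle starting at a point of $s_j\mathbb Z$ in the window.

- At level $0$, the particle takes $rs^2$ fair unit steps, halting if it reaches an end of the enlargement.
- At level $j\ge1$, there are four rounds. At the start of a round, a particle in the enlargement is assigned to a half containing it. The routines of the two halves are run in turn. The particle follows its own routine and rests during the other. A particle outside the enlargement rests throughout.
- Every routine ends with one step of unbiased random rounding to $s_j\mathbb Z$.

The position is a martingale. Induction on $j$ gives four facts.

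1. The durations satisfy $t_0=rs^2+1$ and $t_j=8t_{j-1}+1$, so $t_j\le3\cdot8^jrs^2$.
2. The particle stays within $4rs_j$ of the window, since $2rs_j+4rs_{j-1}=4rs_j$.
3. Rounding adds variance at most $s_j^2/4$. The total variance is thus at most $\{r+(j+1)/4\}s_j^2\le2rs_j^2$.
4. By Kolmogorov's inequality, the particle ever moves $2rs_j$ from its start with probability at most $1/(2r)$. Its expected number of fair unit steps is therefore at least $rs_j^2\{1-1/(2r)\}^{j+1}\ge rs_j^2/4$.

Start at the center of a level-$r$ window and run its routine $r^3$ times. The particle rests permanently once a run ends outside the window. The total variance is at most $2r^4s_r^2$ and the half-width is $2r^2s_r$, so this happens with probability at most $1/2$. The expected number of fair unit steps is thus at least $r^4s_r^2/8$.

The particle stays in a centered interval of length $d=12r^2s_r\asymp(BH)^{1/3}\lesssim\sqrt H$, which we rescale to $[0,1]$. The duration is at most $3\cdot8^r(r^2s)^2\le H$, and we pad with rests.

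At any given time, the running level-$0$ routine accounts for at most $13r^2s$ positions. Each higher level adds at most $25r^2$ resting positions, and the outer loop adds at most $13r^2$. The total is at most $51r^2s\le B/2$.

Take as the state the position, together with a mark if the next step is a fair unit step. Replace this process by the Markov chain with the same laws of consecutive pairs of states. All the stated properties are preserved. ∎

We can *drive* this chain by treatments with strength $\gamma\in(0,1]$. At each step, draw a sign $\xi_t$ with $E(\xi_t\mid A_t)=\gamma(A_t-p)$. At a marked node, move in direction $\xi_t$, drawing the next state from its conditional law given that direction. All other randomness is independent of treatment. The signs are fair, so the law of the chain is unchanged, and $E(W_t\xi_t)=\gamma$.

## D Proof of the Lower Bounds (Theorem 5.1)

### D.1 Proof of part (a)

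Drive the chain of Lemma C.1 with $B=K$, $H=T-1$ and $\gamma=1$. Given its final value $M$, let $Y$ be Bernoulli with mean $1/2\pm(M-1/2)/(4\sqrt n)$.

Then $\delta_t=\pm1/(4d\sqrt n)$ at marked nodes and $\delta_t=0$ elsewhere. The two values of $\theta$ differ by at least $cd/\sqrt n$. The two Bernoulli means lie in $[3/8,5/8]$ and differ by at most $1/(4\sqrt n)$. The Kullback–Leibler divergence between the samples is thus at most $4/15$. Pinsker's inequality and Le Cam's two-point bound give the claim. ∎

### D.2 Two lemmas

**Lemma D.1.** *For every integer $Q\ge2$, there is a random pair $(U,\chi_0)\in[0,1]\times\{\pm1\}$ with $E(\chi_0U)=1/(2Q^2)$ and $E(\chi_0U^j)=0$ for $2\le j\le Q$.*

*Proof.* Markov's polynomial inequality gives $|f'(0)|\le2Q^2\max_{[0,1]}|f|$ for polynomials of degree at most $Q$. By the Hahn–Banach and Riesz theorems, $f\mapsto f'(0)/(2Q^2)$ is represented by a signed measure of total variation at most $1$. Use its absolute value for the law of $U$ and its sign for $\chi_0$. Put any remaining mass at $U=0$. ∎

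An *inner chain* is the chain of Lemma C.1 with $K'$ states and $\ell\le T$ steps, driven with $\gamma=\{\log(2T)\}^{-1/2}$. Let $1/d$ be its marked step size. Run it inside a period of $2\ell$ steps, after a delay uniform on $\{0,\dots,\ell-1\}$. At the end, output a sign $o$ with conditional mean $2M-1$. Let $F(A)=E(o\mid A)$, where $A$ is the sequence of treatments in the period.

**Lemma D.2.** *$E\{F(A)^2\}\lesssim\gamma^2d^2/\ell$.*

*Proof.* Take two copies with the same treatments and otherwise independent randomness, including independent delays. Then $E\{F(A)^2\}=E(oo')$. The pairs $(\xi_t,\xi'_t)$ are independent over $t$, and each consists of fair signs with correlation $\varrho=\gamma^2p(1-p)$.

The two martingale increments have conditional covariance $\varrho/d^2$ if both copies are at marked nodes, and zero otherwise. Let $g_t(\xi)$ be the probability that a copy is at a marked node at step $t$, given its signs. Then
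$$E(oo')=4\varrho d^{-2}\sum_{t=1}^{2\ell}E\{g_t(\xi)g_t(\xi')\}.$$

Let $\alpha\le1$ be the expected number of marked visits divided by $\ell$. Thus $\alpha\asymp d^2/\ell\gtrsim1/T$. Averaging over the delay gives $Eg_t\le\alpha$.

Bonami's hypercontractive inequality states that $E\{g(\xi)g(\xi')\}\le\|g\|_{1+\varrho}^2$ for such sign vectors (O'Donnell, 2014, Chapter 9). As $0\le g_t\le1$, each summand is at most $\alpha^{2/(1+\varrho)}\le\alpha^{2-2\varrho}\lesssim\alpha^2$. Summing proves the claim. ∎

### D.3 Proof of part (b)

Write $\approx$ for equality up to constants and fixed powers of $\log(2T)$.

**Step 1: parameters.** Let $Q=\lceil3\log_2(2T)\rceil$ and $\mu=c_2/(nQ^4)$, with $c_2\le1/2$ chosen below. Let $h=\lceil C'\log^3(2T)\rceil$, where $C'$ is large enough for Lemma C.1 to apply to all lengths up to $3T^3$. The assumption on $K$ gives $K\ge4h^2$. Set
$$B=\max\{h,\min(n,\lfloor K/(4h)\rfloor)\},\qquad K'=\lfloor K/(4B)\rfloor\ge h.$$
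Then $B\approx\min(K,n)$ and $K'\approx N/L$.

The *outer chain* is the chain of Lemma C.1 with $B$ states and $H=\lceil k_0^2+k_0^3/B\rceil$ steps. Its marked step size is $1/k$ with $k\asymp k_0$. Let $\ell$ be the integer part of
$$\frac{T-1}{5\{H+k^2/(B\mu)\}}\approx\frac{L}{nk_0^2}.\tag{12}$$
If $\ell=0$, then $\sqrt L/(nk_0)$ is at most $n^{-1/2}$ up to logarithmic factors, and part (a) suffices. Assume $\ell\ge1$.

**Step 2: the trial.** Each step of the outer chain becomes a stage. Participants at unmarked nodes make their transition and wait for the stage to finish.

Suppose the marked nodes of the stage have probabilities $q_x>0$, with sum $q$. Give node $x$ a total of $\lceil Bq_x/q\rceil$ *lanes*, each with $K'$ states. The stage has $\max\{1,\lceil q/(B\mu)\rceil\}$ rounds. A *block* is one lane in one round.

Each participant at a marked node arrives at one of that node's blocks, chosen uniformly. This needs no memory: with $r$ rounds left, a waiting participant goes to a uniform lane with probability $1/r$.

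Block $b$ has an entry probability $U_b$, a sign $\chi_b$, a delay, and a permutation of its $K'$ labels for each time. An arriving participant enters with probability $U_b$.

- An entrant runs the inner chain with the block's delay and permuted labels. They then make the outer move in direction $\chi_bo$.
- A non-entrant makes the outer move by a fair coin.

Finally, $Y$ is Bernoulli with mean equal to the last value of the outer martingale.

For fixed block parameters, this is a Markov model. It uses $B$ states for participants waiting to move, $B$ for those who have moved, and at most $2BK'$ for the lanes. This is at most $K$ in all. A round takes $2\ell+3\le5\ell$ steps, so by (12) the trial fits in $T-1$ transitions. We pad with rests.

Every outer move from a marked node is fair. Hence the probability $\mu_b$ of arriving at block $b$ does not depend on the block parameters. By construction, $\mu_b\le\mu$ and $\sum_b\mu_b\asymp k^2$.

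Inside block $b$, the function $V$ is a constant plus $\chi_b(2M-1)/k$. So $\delta_t=2\chi_b\gamma/(kd)$ at its marked nodes, and $\delta_t$ vanishes at all other nodes. Therefore
$$\theta=\Delta\sum_b\mu_bU_b\chi_b,\qquad\Delta\asymp\gamma d/k,\tag{13}$$
where $\Delta$ is deterministic.

**Step 3: two priors.** For $\zeta\in[0,1]$, let $\Pi_\zeta$ draw the parameters independently across blocks. Delays and permutations are uniform and independent. The pair $(U_b,\chi_{0b})$ has the law in Lemma D.1. The sign $\chi_b$ is $\chi_{0b}$ times an independent sign of mean $\zeta$. We compare $\Pi_0$ with $\Pi_\zeta$, where
$$\zeta=c_1\min\{1,\sqrt{\ell/n}/(\gamma dk)\}.$$

Generate the data block by block. Each block's parameters are used only once. Given the arrivals, its record thus has a conditional law that does not depend on the earlier data. The law of the set of entrants is the same under both priors. Suppose $g\le Q$ participants arrive and $j$ enter.

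- If $j=0$, the record does not involve $\chi_b$.
- If $j\ge2$, then $E\{\chi_bU_b^j(1-U_b)^{g-j}\}=0$ by Lemma D.1. Given the entrants, $\chi_b$ is fair under both priors, so the records have the same law.
- If $j=1$, the recorded labels are independent and uniform, and are independent of the treatments and the exit direction $y$. The likelihood ratio is $1+\zeta'yF(A)$. Here $\zeta'$ is the conditional mean of $\chi_b$ given the entry pattern, so $|\zeta'|\le\zeta$. By Lemma D.2, the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $C\zeta^2\gamma^2d^2/\ell$.

Modify the $\Pi_\zeta$ mixture by using the $\Pi_0$ conditional law in any block with more than $Q$ arrivals. This changes the mixture in total variation by at most $KT(n\mu)^{Q+1}\le1/16$.

Each participant's outer moves remain fair under the modified law. The expected number of arrivals is therefore still $n\sum_b\mu_b\le nk^2$. By the chain rule, the divergence of the modified law from the $\Pi_0$ mixture is at most
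$$Cnk^2\zeta^2\gamma^2d^2/\ell\le Cc_1^2.$$
For small $c_1$, the two original mixtures are within $1/4$ in total variation.

**Step 4: separation.** By (13), $\theta$ has mean zero under $\Pi_0$. Under $\Pi_\zeta$ its mean is
$$\bar\theta\asymp c_1Q^{-2}\min\{\gamma dk,\sqrt{\ell/n}\}\gtrsim c_1Q^{-2}\gamma d/\sqrt n,$$
where we used $k\gtrsim1$ and $d\lesssim\sqrt\ell$. Under either prior, its standard deviation is at most $C\gamma d\sqrt\mu$. Choose $c_2$ so that this is at most $\bar\theta/20$. Then $\theta$ lies within $\bar\theta/4$ of its prior mean with probability at least $24/25$.

Threshold any estimator of $\theta$ at $\bar\theta/2$. The two error probabilities of this test sum to at least $3/4$. Under one of the priors, the estimator therefore errs by at least $\bar\theta/4$ with probability at least $(3/4-2/25)/2$. Hence $T\,R(n,K,T)\gtrsim\bar\theta$.

Finally, $dk\asymp\min\{k\sqrt\ell,\ k(K'\ell)^{1/3}\}$ and $k\sqrt\ell\gtrsim\sqrt{\ell/n}$. By (12),
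$$k(K'\ell)^{1/3}\approx(k_0N/n)^{1/3},\qquad\sqrt{\ell/n}\approx\sqrt L/(nk_0).$$
This proves part (b). ∎

## E Proof of the Minimax Rate (Theorem 3.1)

If $K\ge\sqrt T$, combine Remark 1 with Theorem 5.1(a). Now let $K\le\sqrt T$, so that $N^{2/3}\le T\le L$.

*Upper bound.* By Lemma A.1, the zero estimator attains the first term of (1). Theorem 4.1 with $\ell=\lceil N^{1/2}L^{1/4}\rceil$ gives the second term, since $N^{1/3}\le N^{1/4}L^{1/8}$. Taking $\ell=T+1$ gives the third. The choice among these depends only on $(n,K,T)$.

*Lower bound.* If $n\ge N^{1/3}$, then $\rho\le2N^{1/3}/\sqrt n$, and Theorem 5.1(a) suffices. Otherwise $n\le T$, and part (b) applies.

Let $f(k)=(kN/n)^{1/3}$ and $g(k)=\sqrt L/(nk)$. The function $f$ increases, $g$ decreases, and $f^{3/4}g^{1/4}=N^{1/4}L^{1/8}/\sqrt n$ for every $k$. Take $k_0$ to be their crossing point, clipped to $[1,n]$. Then
$$\min\{f(k_0),g(k_0)\}\ge\min\left\{N^{1/3},\ \frac{N^{1/4}L^{1/8}}{\sqrt n},\ \frac{\sqrt L}n\right\}.$$
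The larger of this bound and the bound $N^{1/3}/\sqrt n$ from part (a) is at least $\rho/2$. ∎
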